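# FIXED-ENERGY UNIVERSALITY FOR INVARIANT RANDOM MATRICES WITH SCHUR-CONVEX LEVEL CONFINEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study invariant random-matrix ensembles whose density is an arbitrary Schur-concave function of the eigenvalues, and their analogues for every $\beta>0$. No single-trace form, smoothness or scaling is assumed. At any prescribed energy with at least $m$ levels on each side, a fixed number of nearest levels, measured in units of their own span, follow the $\mathrm{Sine}_\beta$ law and are independent of the number of levels below that energy. Both statements hold up to an error $C(\log\log m)^{-c}$ in total variation, uniformly over the ensemble. For log-concave densities, convergence in probability of the fraction of levels below the energy to a constant in $(0,1)$ implies convergence to $\mathrm{Sine}_\beta$ on a deterministic scale.

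---

A random-matrix ensemble that singles out no basis has a density depending only on the eigenvalues. If $P(x)$ is this symmetric function, the ordered levels $x_1<\dots<x_n$ have the law

$$Z^{-1}P(x)\prod_{i<j}(x_j-x_i)^\beta\,dx. \tag{1}$$

Here $\beta=1,2,4$ according to the symmetry class [1]. We allow any $\beta>0$ and any symmetric Borel $P\ge0$ with $0<Z<\infty$. The universality hypothesis says that the levels near a given energy in the bulk do not remember $P$.

Almost all work on this hypothesis concerns the special form $P=\exp(-\sum V(x_i))$. For $\beta=2$, Freilikher, Kanzieper and Yurkevich [2], following Brézin and Zee [3], derived the sine kernel for strongly confining potentials of Freud and Erdős type. They used mean-square asymptotics of orthogonal polynomials and did not estimate the remainder. Complete proofs for various classes of weights are in [4].

For general $\beta$, Valkó and Virág [5] constructed the limit $\mathrm{Sine}_\beta$. For regular $V$, universality is known after averaging over the energy, for a single gap, and at fixed energy [6,7,8]. The limit has recently been characterized by its loop equations [9] and by its Gibbs property [10,11]. Results beyond the single-trace form treat particular structures, such as a fixed trace, a smooth pair interaction, or weak coupling between several matrices [12].

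This paper proves fixed-energy universality from confinement alone. We call $P$ *confining on an interval $I$* if it does not decrease when two coordinates lying in $I$ are moved towards each other by equal amounts, without crossing. For $I=\mathbb R$ we just say *confining*; this is Schur-concavity [13]. Examples are:

1. $P=\exp(-\sum V(x_i))$ with $V$ convex on $I$, the value $+\infty$ being allowed. The Freud potentials of [2] are convex on $\mathbb R$, and the Erdős potentials are convex outside a bounded interval.
2. Every invariant matrix density with convex superlevel sets. This includes all log-concave ones, the uniform law on any invariant convex body, and heavy-tailed laws such as $(1+\operatorname{tr}H^2)^{-a}$.
3. The law of one matrix in a several-matrix model whose action is convex and invariant under simultaneous conjugation, at any coupling. It is log-concave by Prékopa's theorem.
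4. Products and mixtures of confining densities.

Fix an energy $E$ and an integer $q\ge1$. Put $g_k=x_{k+1}-x_k$ and

$$\kappa=\#\{i:x_i\le E\},\qquad \Xi=\Xi(E)=\left(\frac{x_{\kappa+j}-E}{x_{\kappa+q}-x_{\kappa-q+1}}\right)_{-q<j\le q}. \tag{2}$$

Let $\langle O\rangle_\beta$ be the mean of $O(\Xi)$ when $\Xi$ is built from the points of $\mathrm{Sine}_\beta$ around the origin.

**Theorem 1.** *There are $C,c>0$, depending only on $\beta$ and $q$, with the following property. Let $P$ be confining on an interval $I\ni E$, let $m\ge q+2$, and let $\mathcal B$ be the event that $I$ contains at least $m$ levels on each side of $E$. Then, for all Borel functions $O_k:\mathbb R^{2q}\to[-1,1]$,*

$$\Big|\mathbb E\,\mathbf 1_{\mathcal B}\big[O_\kappa(\Xi)-\langle O_\kappa\rangle_\beta\big]\Big|\le C(\log\log m)^{-c}. \tag{3}$$

Since the observable may depend on $\kappa$, the local configuration is asymptotically independent of the exact number of levels below $E$.

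**Theorem 2.** *Consider a sequence of ensembles (1) with fixed $\beta$ and log-concave $P$, and a sequence of energies $E$. Put $\Delta_k=\mathbb E g_k$.*

*(i) If $\min(\kappa,n-\kappa)\to\infty$ in probability, the points $(x_i-E)/\Delta_\kappa$ converge in law to $\mathrm{Sine}_\beta$ of intensity one.*

*(ii) Suppose there are integers $k_n$ with $m_n=\min(k_n,n-k_n)\to\infty$ and $(\kappa-k_n)/m_n\to0$ in probability. Then $\Delta_\kappa$ can be replaced by a deterministic number, its median. This applies in particular if $\kappa/n$ tends in probability to a constant in $(0,1)$.*

Part (ii) covers, for instance, $V=|x|^\alpha$ with $\alpha\ge1$ at every bulk energy and every $\beta$.

None of the hypotheses can simply be omitted. An invariant ensemble can have independent levels. For $V=|x|^\alpha$ with $\alpha<1$ and $\beta=2$, the sine law fails at the origin [14]. It also fails at the spectral edges. Finally, adding to a Gaussian matrix an independent uniform multiple of the identity, of comparable norm, gives a log-concave ensemble whose local spacing at $E$ is random.

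The main new ingredient is an elementary inequality, Lemma 1. It shows that confining forces are almost constant across any microscopic group of bulk levels. The later steps adapt known ideas:

- rigidity is obtained from loop equations, as in [15];
- ensembles are compared by optimal transport, as in [16], with Widman's hole-filling argument [17] in place of the parabolic regularity theory of [7];
- the energy is fixed by a Mermin–Wagner deformation, as in [11,18].

Log-concavity of gaps was exploited in [19].

We use two facts about $\mathrm{Sine}_\beta$, a simple stationary process of intensity one. It is the limit in law of the points $nx_i/\pi$ in the Gaussian ensemble $P=\exp(-\beta n|x|^2/4)$ [5]. Its number of points in $[0,L]$, divided by $L$, tends to one in probability [20].

We begin with two reductions. Condition on the levels outside $I$. The remaining levels obey (1) with a confining density, because the additional one-body weight is log-concave on $I$. So we may assume $I=\mathbb R$ and $\mathcal B=\{m\le\kappa\le n-m\}$.

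Next, $\min(P,T)\mathbf 1_{|x|\le T}$ is confining, and so is its convolution with a radially decreasing bump. Indeed, on lines perpendicular to a hyperplane $x_i=x_j$ both functions are even and unimodal, and convolution preserves this property. These approximations converge in total variation. With a log-concave bump they preserve log-concavity and approximate the numbers $\Delta_k$. We therefore assume $P\in C_c^\infty$. Constants $C,c$ depend only on $\beta$ and $q$.

The forces $f_i=-\partial_i\log P$ now satisfy $f_1\le\dots\le f_n$. The density (1) belongs to $W^{1,1}(\mathbb R^n)$, and each $1/g_k$ is integrable. For a Lipschitz vector field $\psi$, integration by parts gives

$$\mathbb E\big[\operatorname{div}\psi+\beta\mathcal V[\psi]\big]=\mathbb E\sum_i f_i\psi_i,\qquad \mathcal V[\psi]=\sum_{i<j}\frac{\psi_j-\psi_i}{x_j-x_i}. \tag{4}$$

This also holds conditionally on any levels that $\psi$ does not move.

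Fix $k$ and an integer $\ell\le\min(k,n-k)$. Label the levels by half-integers, $y_a=x_{k+a+1/2}$, and put $\rho_a=2a/(y_a-y_{-a})$ for $a>0$. For integers $1\le s\le\ell$ define the constant field $\phi^s_a=a^{-1}\mathbf 1_{|a|<s}$, and let

$$Q_s=\sum_{0<a<s}\left[\sum_{b>s}\frac{4\rho_a}{b^2-a^2}+\frac1a\sum_{s<|b|<\ell}\frac{y_a-y_{-a}}{(y_b-y_a)(y_b-y_{-a})}\right]. \tag{5}$$

The first inner sum runs over all half-integers $b>s$. All terms are positive and $\sum_{b>s}(b^2-\frac14)^{-1}=1/s$, so $Q_s\ge\frac4s\sum_{0<a<s}\rho_a$.

**Lemma 1.** *For every increasing configuration, the quantity*
$$\mathcal V[\phi^s]+Q_s-\sum_{0<a<s}\frac{2\rho_a}{a^2}$$
*is nonpositive and nonincreasing in $s$.*

*Proof.* For $0<a<b<s$ let $S_{ab}$ be the contribution to $\mathcal V[\phi^s]$ of the four pairs $(\pm a,\pm b)$. We claim that

$$S_{ab}\le\frac{4(\rho_a-\rho_b)}{b^2-a^2}. \tag{6}$$

By scaling, take $\rho_a=1$. Write $y_b-y_a=(b-a)(1+u)$ and $y_{-a}-y_{-b}=(b-a)(1+u')$, where $u,u'>-1$. Put $t=\frac{b-a}{b+a}$, $\tau=\frac{b-a}b$ and $\bar u=\frac{u+u'}2$. Then $\rho_b=(1+\tau\bar u)^{-1}$, and

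$$\frac{ab\,S_{ab}}{1-t}=\frac u{(1+tu)(1+u)}+\frac{u'}{(1+tu')(1+u')}\le\frac u{1+u}+\frac{u'}{1+u'}\le\frac{2\bar u}{1+\bar u}\le\frac{2\bar u}{1+\tau\bar u}.$$

The middle inequality is concavity. The last expression equals $2(1-\rho_b)/\tau$, which gives (6).

The pair $(-a,a)$ contributes $\rho_a/a^2$. Partial fractions give $\sum_{b>0,\,b\ne a}4/(b^2-a^2)=1/a^2$. Hence the quantity in the lemma equals

$$\sum_{0<a<b<s}\left[S_{ab}-\frac{4(\rho_a-\rho_b)}{b^2-a^2}\right]-\sum_{0<a<s}\frac1a\sum_{|b|>\ell}\frac{y_a-y_{-a}}{(y_b-y_a)(y_b-y_{-a})}.$$

Every contribution is nonpositive, and increasing $s$ only adds contributions. ∎

**Lemma 2.** *Let $\theta\ge0$ be Lipschitz. Suppose an integrable $\Gamma$ satisfies $\theta/g_k\le\Gamma$ and $\phi^s\cdot\nabla\theta\le\Gamma$ for all $s\le\ell$. Then, for $s\le\ell$,*

$$\max_{0<a<\ell}\mathbb E\,\theta\rho_a+\log(\ell/s)\,\mathbb E\,\theta(f_{k+s}-f_{k-s+1})\le C\,\mathbb E\Gamma.$$

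*The same holds conditionally on levels not moved by $\phi^\ell$.*

*Proof.* Put $\pi_a=\mathbb E\theta\rho_a$. Apply (4) to $\theta\phi^s$ and use Lemma 1:

$$\mathbb E\,\theta\sum_{j=1}^s\frac{f_{k+j}-f_{k-j+1}}{j-1/2}+\frac{4\beta}s\sum_{0<a<s}\pi_a\le T_s:=\mathbb E\Gamma+2\beta\sum_{0<a<s}\frac{\pi_a}{a^2}.$$

Let $a=s-\frac12$. Since $\rho_b\ge b\rho_a/a$ for $b\le a$, we get $2\beta\pi_a\le T_s$. Thus $T_s-T_{s-1}\le T_s/a^2$ for $s\ge2$, and so $T_s\le CT_1\le C\,\mathbb E\Gamma$. This bounds every $\pi_a$. For the forces, use the displayed inequality at $s=\ell$ and the monotonicity of $f_i$. ∎

From now on $m\le k\le n-m$. Let $N\le m/8$ be a multiple of four. Write

$$W_{k,N}=[x_{k-N},x_{k+N}),\qquad J_k=|W_{k,N}|\,(f_{k+N}-f_{k-N}),$$

and let $\mathcal F_{k,N}$ be generated by the levels $x_j$ with $|j-k|\ge N$. The increasing affine map of $W_{k,N}$ onto $[-1,1)$ sends $x_{k+j}$ to a point $t_j$ and $E$ to a point $t_E$. Put $\Omega=(1-|t_E|)_+$.

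Apply Lemma 2 at a gap $l$ with $|l-k|\le N/2$, taking $\ell=N/4$ and $\theta=g_l^p$. Induction on $p$ gives

$$\mathbb E\big[(Ng_l/|W_{k,N}|)^p\,\big|\,\mathcal F_{k,N}\big]\le C_p. \tag{7}$$

Next apply it at each of the $2N$ gaps $l$ of $W_{k,N}$, with $\ell=\lceil m/2\rceil$ and $s=2N$. For $\theta=g_l$ we can take $\Gamma=4$. For $\theta=g_l\Omega$ we can take $\Gamma=C\mathbf 1\{E\in W_{k,N}\}$, since $g_l\le|W_{k,N}|$. Summing over $l$,

$$\mathbb EJ_k\le\frac{CN}{\log(m/4N)},\qquad \mathbb E\,\Omega J_k\le\frac{CN}{\log(m/4N)}\,\mathbb P(E\in W_{k,N}). \tag{8}$$

We also need control of the levels outside the window.

**Lemma 3.** *There is $c_0>0$ such that, conditionally on $\mathcal F_{k,3N}$, with probability at least $1-3e^{-N}$,*

$$\sum_{|j|\ge N}t_j^{-2}\le N/c_0,\qquad |t_{\pm N/4}|\le1-c_0. \tag{9}$$

*Proof.* Take a block $\Lambda$ of $b$ consecutive labels, and halve the distances of its levels from their mean $\bar t$. This does not decrease $P$, since $\sum_\Lambda f_i(x_i-\bar x)\ge0$. For $i\in\Lambda$ and $j\notin\Lambda$ put $u_{ij}=(t_i-\bar t)/(t_j-\bar t)<1$. Changing variables and using $\sum_iu_{ij}=0$, we obtain

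$$\mathbb E\exp\Big(\beta\sum_{i,j}F(u_{ij})\Big)\le2^{b+\beta b^2},\qquad F(u)=\log\frac{1-u/2}{1-u}-\frac u2.$$

This holds conditionally on the other levels too. So $\sum F(u_{ij})\le Cb^2$ with probability at least $1-e^{-b}$. The function $F$ is convex, satisfies $F(u)\ge c\min(u^2,1)$, and tends to infinity as $u\uparrow1$.

For $\Lambda=[-2N,2N]$, at least $N$ labels satisfy $|t_i-\bar t|\ge1+|\bar t|$, and for them $|u_{ij}|\ge1/|t_j|$. This gives the first bound.

For $\Lambda=[-2N,N/2]$ we have $\bar t\le1/5$. If $t_{N/4}>1-\epsilon$ with $\epsilon\le1/2$, then $u_{ij}\ge1-C\epsilon$ for all $N/4\le i\le N/2<j\le N$. This is impossible for small $\epsilon$. The left side is symmetric. ∎

Let $\mathcal O\in\mathcal F_{k,N}$ be the event in the first half of (9). For $z$ with $|\operatorname{Re}z|\le1-c_0/2$ and $\eta=\operatorname{Im}z\in(0,1]$, introduce the Green's function of the window and a modification of its derivative:

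$$G=\sum_{|i|<N}\frac1{t_i-z},\qquad w(t)=\partial_z\frac{1-t^2}{(1-z^2)(t-z)},\qquad\Sigma=\sum_{|i|<N}w(t_i).$$

The difference $w(t)-(t-z)^{-2}$ is affine in $t$ with bounded coefficients. Thus $|\Sigma-G'|\le CN$, and on $[-1,1]$
$$|w(t)|\le\frac{C(1-|t|)}{|t-z|^2},\qquad|w'(t)|\le\frac C{|t-z|^3}.$$

Put $v=\operatorname{Im}G$. Where $\Sigma\ne0$, define $\psi_i=\operatorname{Re}(\mathrm i\bar\Sigma w(t_i))/|\Sigma|$ for $|i|<N$, and $\psi_i=0$ otherwise. This field has zero sum. On $\mathcal O$, in the coordinates $t$,

$$\mathcal V[\psi]\ge v|\Sigma|-Cv\eta^{-2}-CN^{3/2}(v/\eta)^{1/2}. \tag{10}$$

To see this, let $U=\sum_{|i|<N}|t_i-z|^{-1}$, so that $N+|G|\le CU\le C(Nv/\eta)^{1/2}$. The pairs inside the window give

$$\sum_{i<j}\frac{w(t_j)-w(t_i)}{t_j-t_i}=-GG'+\sum_i(t_i-z)^{-3}+O(N^2)=-G\Sigma+O(v\eta^{-2}+NU).$$

The other pairs give $\sum_i\psi_i[b(t_i)-b(\operatorname{Re}z)]$, where $b(t)=\sum_{|j|\ge N}(t-t_j)^{-1}$. On $\mathcal O$ the bracket is at most $CN|t_i-z|/(1-|t_i|)$ in absolute value. So this sum is $O(NU)$, and (10) follows.

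Now let $r$ be a large power of four, and set

$$R=r^5,\qquad N=R^8,\qquad M=\lceil C_1\log^2r\rceil,$$

with $C_1$ a large constant. Let $\xi_i$ be the image of $x_{k+i}$ under the increasing affine map of $W_{k,R}$ onto $[-R,R)$, and put $\gamma_i=\xi_{i+1}-\xi_i$.

Call a probability density $p\in W^{1,1}(\mathbb R^{2R-1})$ for $(\xi_i)_{|i|<R}$ *regular* if it is carried by increasing sequences with $|\xi_i-i|\le M$, the inverse gaps are integrable, and

$$\partial_i\log p=\beta\sum_{|j|<R,\;j\ne i}\frac1{\xi_i-\xi_j}+\epsilon_i,\qquad\mathbb E|\epsilon_i-\epsilon_0|\le r^{-3}\quad(|i|\le r). \tag{11}$$

**Lemma 4.** *Suppose $N^{13}\le\log m$. There are events $\mathcal G_k\in\mathcal F_{k,R}$ on which the conditional law of $\xi$ is within $CR^{-2}$ in total variation of a regular law, and*

$$\mathbb P(\mathcal G_k^c)\le C/N,\qquad\sum_{k=m}^{n-m}\mathbb P(\mathcal G_k^c,\ E\in W_{k,R})\le C/N.$$

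*Proof.* We first bound $G'$ for $\eta\le N^{-3/4}$. Put $X=\eta^2|\Sigma|$, $K=12\log N$ and $\theta(X)=(e^{\min(X,K)}-e^2)_+$.

Where $X\ge2$ we have $2N\ge\eta v\ge\eta^2|G'|\ge1$. There the last term of (10) is at most $Cv\eta^{-2}$. The bounds on $w$ and $w'$ give $|\operatorname{div}(\theta\psi)|\le C(\theta+|\theta'|)v\eta^{-2}$. Since $|\theta'|\le\theta+e^2$, on $\mathcal O$ we have

$$\eta^3\big(\operatorname{div}(\theta\psi)+\beta\mathcal V[\theta\psi]\big)\ge\eta v\,[\theta\cdot(\beta X-C)-C]\ge e^K\mathbf 1_{X\ge K}-CN.$$

As $\psi$ has zero sum, the force term in (4) is at most $Ce^KN\eta^{-2}J_k$. Hence, on $\mathcal O$,
$$\mathbb P(X\ge K\mid\mathcal F_{k,N})\le CN^{-11}+CN\,\mathbb E[J_k\mid\mathcal F_{k,N}].$$

For $\eta\ge N^{-3}$ the function $\eta^2|G'|$ is $CN^4$-Lipschitz in $z$. A grid of mesh $N^{-4}$ therefore gives

$$|G'(z)|\le C\eta^{-2}\log N\qquad\big(|\operatorname{Re}z|\le1-c_0/2,\ \ N^{-3}\le\eta\le N^{-3/4}\big), \tag{12}$$

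on $\mathcal O$, except with conditional probability $CN^{-3}+CN^9\,\mathbb E[J_k\mid\mathcal F_{k,N}]$.

Let $\mathcal U\in\mathcal F_{k,R}$ be the event that (9) holds at both scales $N$ and $R$, and that $t_R-t_{-R}\le N^{-3/4}$ in the coordinates of $W_{k,N}$. By Lemma 3 and (7), $\mathbb P(\mathcal U^c\mid\mathcal F_{k,3N})\le CN^{-3}$.

Assume $\mathcal U$ and (12), and put $z_0=t_0+\mathrm iN^{-3/4}$. In the part of the region (12) above $[t_{-R},t_R]$ we have $|G(z)-G(z_0)|\le C\eta^{-1}\log N$. Taking $\eta=N^{-2}$ shows that at most $C\log N$ levels lie within $N^{-2}$ of any point of this segment. Consequently, for $-R\le i<j\le R$,

$$j-i=\frac1\pi\int_{t_i}^{t_j}\operatorname{Im}G(y+\mathrm iN^{-3})\,dy+O(\log N)=\frac{\operatorname{Im}G(z_0)}\pi(t_j-t_i)+O(\log^2N).$$

The second equality is Cauchy's theorem for $G-G(z_0)$ on the rectangle above $[t_i,t_j]$. For large $C_1$ it follows that $|\xi_i-i|\le M/2$ for all $|i|<R$. Call such a configuration rigid.

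Let $\mathcal G_k$ be the part of $\mathcal U$ on which $\mathbb E[\mathbf 1_{\text{not rigid}}+J_k\mid\mathcal F_{k,R}]\le R^{-2}$. On $\mathcal U\cap\{E\in W_{k,R}\}$ we have $\Omega\ge c_0$, and $\Omega$ is $\mathcal F_{k,N}$-measurable. Markov's inequality and (8) thus give

$$\mathbb P(\mathcal G_k^c)\le CR^2N^{-3},\qquad\mathbb P(\mathcal G_k^c,\ E\in W_{k,R})\le CR^2N^{-3}\,\mathbb P(E\in W_{k,3N}).$$

At most $6N$ of the windows $W_{k,3N}$ contain $E$, so both probability bounds follow.

On $\mathcal G_k$, multiply the conditional density by $\Theta=\min\{1,(2-2\max_{|i|<R}|\xi_i-i|/M)_+\}$ and normalize. This changes it by at most $CR^{-2}$. In (11) we then have

$$\epsilon_i=\partial_i\log\Theta+\beta\sum_{|j|\ge R}\frac1{\xi_i-\xi_j}-\frac{|W_{k,R}|}{2R}f_{k+i}.$$

The first and third terms contribute $O(R^{-2})$ to $\mathbb E|\epsilon_i-\epsilon_0|$. The second contributes $O(r/R)$, by (9) at scale $R$. ∎

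The next three lemmas concern arbitrary regular laws. We write $A\preceq B$ for $A\le C(\log r)^CB$. A pair $i<j$ is *near* if $j-i\le4M$, and *far* otherwise. For far pairs, $\frac12\le(\xi_j-\xi_i)/(j-i)\le\frac32$. By (11), every Lipschitz field with zero sum, supported on $|i|\le r$, satisfies

$$\big|\mathbb E[\operatorname{div}\psi+\beta\mathcal V[\psi]]\big|\le r^{-3}\sum_i\sup|\psi_i|, \tag{13}$$

where $\mathcal V$ now involves only the $\xi_i$ with $|i|<R$. Put $\delta=\min(\beta,1)/2$.

**Lemma 5.** *For $|i|\le r/2$ and $1/r\le\tau\le1$, we have $\mathbb E[\gamma_i^{-1}\mathbf 1_{\gamma_i\le\tau}]\preceq\tau^\delta$. In particular $\mathbb E\gamma_i^{-1}\preceq1$.*

*Proof.* Put $\theta=\max(\gamma_i,\tau)^{-\delta}$ and $\omega(s)=\min\{1,(4s-1)_+\}$. For integers $i-4M<a\le i<b\le i+4M$, let

$$\omega_{ab}=\omega(\gamma_{a-1})\,\omega(\gamma_b),\qquad\psi=\theta\,\omega_{ab}\left(\frac{\mathbf 1_{(i,b]}}{b-i}-\frac{\mathbf 1_{[a,i]}}{i-a+1}\right).$$

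Where $\omega_{ab}\ne0$, a level $l\in[a,b]$ and a level $j\notin[a,b]$ are at distance at least $\max(\frac14,|l-j|-2M)$. Pairs inside $[a,b]$ contribute nonnegative terms to $\mathcal V$. Hence

$$\operatorname{div}\psi+\beta\mathcal V[\psi]\ge\frac{\beta-\delta}{2M}\,\frac{\omega_{ab}\,\theta}{\gamma_i}-CM\theta.$$

Among any $4M$ consecutive gaps one is at least $1/2$, so $\sum_{a,b}\omega_{ab}\ge1$. Summing (13) gives $\mathbb E[\theta/\gamma_i]\le L(\mathbb E\theta+1)$ with $1\le L\preceq1$. Since $\theta\le\theta/(2L\gamma_i)+(2L)^\delta$, we get $\mathbb E[\theta/\gamma_i]\preceq1$. ∎

Define $\nu_0,\nu_1$ by $2^{\nu_0}=\sqrt r$ and $2^{\nu_1}=r/8$. Let
$$B_\nu=\{i:|i|\le2^\nu\},\qquad\chi^\nu_i=\min\{1,(2-2^{-\nu}|i|)_+\}.$$

**Lemma 6.** *Under any two regular laws, the distributions of $(\gamma_i)_{|i|<q}$ are within $Cr^{-c}$ in total variation.*

*Proof.* With an integer $h\ge4$ to be chosen, define the quadratic forms

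$$\Phi_\nu(u)=\frac12\min_{a\in\mathbb R}\sum_i(\chi_i^\nu)^2(u_i-a)^2,\qquad\Phi=\sum_{\nu=\nu_0}^{\nu_1}2^{-\nu/h}\Phi_\nu.$$

Couple $\xi\sim p$ and $\xi'\sim p'$ so as to minimize $\mathbb E\Phi(u)$, where $u=\xi-\xi'$. Note that $|u_i|\le2M$.

By Kantorovich duality [21] on a large ball, there are Lipschitz functions with $\varphi(\xi)+\varphi'(\xi')\le\Phi(\xi-\xi')$ throughout the ball, and with equality almost surely. Hence $\nabla\varphi(\xi)=-\nabla\varphi'(\xi')=\nabla\Phi(u)$ almost surely. The function $y\mapsto\mathbb E[\varphi(\xi+y)+\varphi'(\xi'+y)]$ has a local maximum at zero. It is $C^2$ there, because $p,p'\in W^{1,1}$. Its Laplacian is therefore nonpositive, which means

$$\mathbb E\,\nabla\Phi(u)\cdot\big(\nabla\log p(\xi)-\nabla\log p'(\xi')\big)\ge0.$$

For given $\nu$ write $\chi=\chi^\nu$ and $\hat u=u-a$, where $a$ is the minimizing constant. Then $\partial_i\Phi_\nu=\chi_i^2\hat u_i$, and these derivatives sum to zero. Inserting (11) gives

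$$\mathbb E\sum_\nu2^{-\nu/h}\sum_{i<j}T^\nu_{ij}\preceq r^{-2}, \tag{14}$$

where
$$T_{ij}^\nu=c_{ij}(\hat u_i-\hat u_j)(\chi_i^2\hat u_i-\chi_j^2\hat u_j),\qquad c_{ij}=\frac1{(\xi_j-\xi_i)(\xi'_j-\xi'_i)}.$$

The pairs in $B_\nu$ contribute $\mathcal E_\nu=\sum_{i<j\in B_\nu}c_{ij}(u_i-u_j)^2$. Every pair satisfies the two bounds

$$T_{ij}^\nu\ge-c_{ij}(\chi_i-\chi_j)^2|\hat u_i\hat u_j|,\qquad T_{ij}^\nu\ge-2c_{ij}|u_i-u_j|\,|\chi_i-\chi_j|\,|\hat u_j|. \tag{15}$$

Consider first the near pairs with $\chi_i\ne\chi_j$. There are at most $CM2^\nu$ of them. With $\hat\gamma=\min(\gamma_i,\gamma_i')$ we have $c_{ij}\le\hat\gamma^{-2}$ and $c_{ij}|u_i-u_j|\le\hat\gamma^{-1}$. So the negative part of $T^\nu_{ij}$ is $\preceq\min\{(2^\nu\hat\gamma)^{-2},(2^\nu\hat\gamma)^{-1}\}$. By Lemma 5 with $\tau=2^{-\nu/2}$, these negative parts have total expectation $\preceq2^{-\delta\nu/2}$.

By the first bound in (15), the negative parts for far pairs sum to at most $C\sum_i2^\nu\hat u_i^2/(2^\nu+|i|)^2$. To estimate this, extend $u$ by zero to $\mathbb Z$ and put

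$$D_\mu=4^{-\mu}\sum_{i\in B_\mu}\ \sum_{j\in B_{\mu+2}\setminus B_{\mu+1}}(u_i-u_j)^2\le CM^2.$$

Let $a_\mu$ be the mean of $u$ on $B_{\mu+2}\setminus B_{\mu+1}$. By Jensen's inequality, the mean square of $u-a_\mu$ on $B_\mu$ is at most $D_\mu$. Therefore
$$|a_\mu-a_{\mu+1}|^2\le C(D_\mu+D_{\mu+1}),\qquad|a-a_{\nu+1}|^2\le CD_{\nu+1}.$$
For $\mu>\nu$, the mean square of $\hat u$ on $B_\mu$ is then at most $C(\mu-\nu)(D_{\nu+1}+\dots+D_\mu)$. So the far pairs lose at most $C\sum_{\mu>\nu}2^{(\nu-\mu)/2}D_\mu$. Their total loss in (14) is at most
$$C_2\sum_{\mu>\nu_0}2^{-\mu/h}D_\mu,$$
with an absolute constant $C_2$.

On the other hand, for $\mu\ge\nu_0$ the pairs occurring in $D_\mu$ are far, and different $\mu$ use different pairs. Thus $\mathcal E_\nu\ge c_2\sum_{\mu=\nu_0}^{\nu-2}D_\mu$ with an absolute $c_2>0$, and

$$\frac12\sum_\nu2^{-\nu/h}\mathcal E_\nu\ge\frac{c_2h}8\sum_{\mu=\nu_0}^{\nu_1-h-1}2^{-\mu/h}D_\mu.$$

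Choose $h\ge8C_2/c_2$. This absorbs the loss for $\mu<\nu_1-h$, and the remaining loss is $\preceq2^{-\nu_1/h}$. The other half of $\sum_\nu2^{-\nu/h}\mathcal E_\nu$ then yields

$$\mathbb E\,\mathcal E_{\nu_0}\preceq r^{-1/(2h)}+r^{-\delta/4}.$$

Since $c_{i,i+1}\ge(2M+1)^{-2}$, we conclude that $\mathbb E\sum_{|i|<q}|\gamma_i-\gamma_i'|\le Cr^{-c}$.

Finally let $\pi,\pi'$ be the densities of the two gap vectors. A single one of these gaps can be varied by moving $(\xi_i)_{-q<i\le q}$ in a constant direction with zero sum. So (11) and Lemma 5 give $\|\nabla\pi\|_1+\|\nabla\pi'\|_1\preceq1$. Mollifying at scale $s$ gives $\|\pi-\pi'\|_1\preceq s+r^{-c}/s$. Take $s=r^{-c/2}$. ∎

Lemma 6 determines the gaps, but not the position of the levels relative to $E$. For that we show that the central levels can slide as a rigid block.

**Lemma 7.** *There is a constant vector $d$, with $d_i=1$ for $|i|\le\sqrt r$, such that every regular density satisfies $\|d\cdot\nabla p\|_1\le C(\log r)^{-1/2}$.*

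*Proof.* Let $d$ be the average of $2\chi^\nu-\chi^{\nu+1}$ over $\nu_0\le\nu<\nu_1$. It is supported on $|i|\le r/4$. It has zero sum, because $\sum_i\chi_i^\nu=3\cdot2^\nu$. Its increments are $O(r^{-1/2})$ and its total variation is bounded. Moreover

$$\sum_{i<j}\frac{|\chi_i^\nu-\chi_j^\nu|\,|\chi_i^\mu-\chi_j^\mu|}{(j-i)^2}\le C2^{-|\nu-\mu|},\qquad\text{so}\qquad\sum_{i<j}\frac{(d_j-d_i)^2}{(j-i)^2}\le\frac C{\log r}.$$

Put $\tau=r^{-1/8}$ and $S=\sum_{i<j}(d_j-d_i)/\max(\xi_j-\xi_i,\tau)$. Lemma 5 gives $\mathbb E|S-\mathcal V[d]|\preceq\tau^\delta$. Also $|d\cdot\nabla S|\le C/\log r$, since the near pairs contribute only $\preceq\tau^{-2}r^{-1/2}$.

Apply (13) to $F(S)\,d$, where $F(s)=\max\{-1,\min(1,s\sqrt{\log r})\}$. This gives $\mathbb E\,SF(S)\le C(\log r)^{-1/2}$, and hence the same bound for $\mathbb E|S|$. The claim follows from $d\cdot\nabla\log p=\beta\mathcal V[d]+d\cdot\epsilon$. ∎

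*Proof of Theorem 1.* We may assume that $m$ is large. We use two scales. Let $r'$ be the largest power of four whose parameters $R',N',M'$ satisfy $N'^{13}\le\log m$. Put $\lambda=\log r'$, which is of order $\log\log m$. Let $r$ be any large power of four with $R\le\lambda^{1/8}$. All sums over $k$ run from $m$ to $n-m$.

Let $\tilde O_k$ be the average of $O_k(\Xi(y))$ over $y\in[x_k,x_{k+1})$. It depends only on the ratios of the gaps $g_{k+i}$, $|i|<q$. Define

$$H_k(y)=\mathbf 1_{[x_k,x_{k+1})}(y)\,O_k(\Xi(y))-\mathbf 1_{W_{k,R}}(y)\,\frac{g_k\tilde O_k}{|W_{k,R}|}.$$

Then $\sum_k|H_k|\le4R$ and $\int H_k\,dy=0$. The primitive $\Gamma_k(y)=\int_{-\infty}^yH_k$ is supported in $W_{k,R}$ and bounded by $2g_k$. We claim that

$$\Big|\mathbb E\sum_kH_k(E)\Big|\le CR\lambda^{-1/4}. \tag{16}$$

Divide the labels into consecutive blocks $[j,j+M')$, the last one possibly shorter. Let $H^j$ be the sum of $H_k(E)$ over the block starting at $j$. Use the coordinates $\xi$ of $W_{j,R'}$, and let $\xi_E$ be the coordinate of $E$. The event
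$$\mathcal A_j=\mathcal G'_j\cap\{|\xi_E|\le3M'\}$$
belongs to $\mathcal F_{j,R'}$.

If $H^j\ne0$, then $E\in W_{j,R'}$. If in addition $|\xi_i-i|\le M'$ for all $|i|<R'$, then $|\xi_E|\le3M'$. So Lemma 4 gives
$$\sum_j\mathbb E[|H^j|;\mathcal A_j^c]\le CR/R'.$$
On $\mathcal A_j$, we have $|\kappa-j|\le5M'$ with conditional probability at least $1/2$. Hence $\sum_j\mathbb P(\mathcal A_j)\le C$.

Now condition on $\mathcal F_{j,R'}$, within $\mathcal A_j$. Let $\mathcal K$ be the event that $\gamma_i\le\lambda^{1/4}$ for $0\le i<M'$. By (7) with $p=12$, it fails with probability at most $C/\lambda$. At a cost of $CR/\lambda$ we may therefore insert $\mathbf 1_{\mathcal K}$ and replace the conditional law by a regular density $p$.

Consider the function
$$\Gamma(\xi)=\mathbf 1_{\mathcal K}\,\frac{2R'}{|W_{j,R'}|}\sum_{k\text{ in the block}}\Gamma_k(E).$$
It is bounded by $4R\lambda^{1/4}$, and it depends only on the $\xi_i$ with $|i|\le\sqrt{r'}$. The direction $d$ of Lemma 7 translates all these levels together. So $\Gamma$ is Lipschitz along $d$, with derivative $-\mathbf 1_{\mathcal K}H^j$. Consequently

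$$\Big|\int\mathbf 1_{\mathcal K}H^j\,p\Big|=\Big|\int\Gamma\;d\cdot\nabla p\Big|\le CR\lambda^{1/4}\lambda^{-1/2}.$$

Summing over $j$ proves (16).

Next use the small scale. Fix one regular law at scale $r$, with expectation $\mathbb E_r$; one exists by Lemma 4. We have $g_k/|W_{k,R}|=\gamma_0/2R$, and the event $\{E\in W_{k,R}\}$ belongs to $\mathcal F_{k,R}$. Also $\gamma_0\le2R$ always, and $\gamma_0\le2M+1$ under a regular law. At most $2R$ windows $W_{k,R}$ contain $E$. Lemmas 4 and 6 therefore turn (16) into

$$\sum_k\mathbb E\big[\mathbf 1_{\kappa=k}\,O_k(\Xi)\big]=\sum_k\frac{\mathbb P(E\in W_{k,R})}{2R}\,\mathbb E_r[\gamma_0\tilde O_k]+O\big(r^{-c}+R\lambda^{-1/4}\big). \tag{17}$$

By approximation, (17) holds for every confining $P$.

The formula $\mathcal S_r(O)=\mathbb E_r[\gamma_0\tilde O]/\mathbb E_r\gamma_0$ defines a probability measure independent of $P$. Replacing $O_k$ by $O_k-\mathcal S_r(O_k)$ cancels the main term of (17):

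$$\Big|\mathbb E\,\mathbf 1_{\mathcal B}\big[O_\kappa(\Xi)-\mathcal S_r(O_\kappa)\big]\Big|\le C\big(r^{-c}+R\lambda^{-1/4}\big). \tag{18}$$

Apply (18) to the Gaussian ensemble at $E=0$, with $m=\lfloor n/4\rfloor$ and a single continuous $O$, and let $n\to\infty$. The semicircle law gives $\mathbb P(\mathcal B)\to1$. By [5], we get $|\mathcal S_r(O)-\langle O\rangle_\beta|\le Cr^{-c}$. This is a total variation bound, so it extends to Borel $O$. Taking $r$ as large as permitted in (18) proves (3). ∎

We record two further consequences of (17). Taking $O_k=1$ in the Gaussian case gives the first. Taking $O_k=1$ for one label and zero for the others gives the second:

$$\mathbb E_r\gamma_0=1+O(r^{-c}),\qquad\max_{m\le k\le n-m}\mathbb P(\kappa=k)\le C(\log\log m)^{-c}. \tag{19}$$

We now pass to log-concave $P$, so that the law (1) is log-concave. We use the following standard facts [22,23].

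- Linear images of log-concave laws are log-concave.
- A log-concave variable $D\ge0$ satisfies $\mathbb P(D<s\,\mathbb ED)\le Cs$. For each $p>-1$, $\mathbb ED^p$ is comparable to $(\mathbb ED)^p$. The $L^1$ and $L^2$ norms of any real log-concave variable are comparable.
- A log-concave density on $\mathbb R$ with variance one and distribution function $F$ lies between $c\min(F,1-F)$ and $1$. An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c|z|}$.
- For a density $e^{-U}$ with $U$ strictly convex, $\operatorname{Var}F\le\mathbb E[\nabla F\cdot(\nabla^2U)^{-1}\nabla F]$. This is the Brascamp–Lieb inequality.

Let $D=x_j-x_i$ with $i<j$. Its density is $s^\beta$ times a log-concave function of $s$, which gives the first statement below:

$$\|1/D\|_{1+\beta/2}\le\frac C{\mathbb ED};\qquad\Big(\frac D{\mathbb ED}\Big)^{\pm1}\to1\ \text{ in every }L^p,\ p<\infty,\ \text{ as }j-i\to\infty. \tag{20}$$

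For the second, let $U$ be minus the logarithm of (1). In its Hessian keep only the pair $(i,j)$ and the pairs $(i,l),(l,j)$ with $i<l<j$. Cauchy–Schwarz gives $\nabla^2U(u,u)\ge\beta(j-i)(u_j-u_i)^2/D^2$. After adding a vanishing quadratic term to $U$, the Brascamp–Lieb inequality shows that $\log D$ satisfies a Poincaré inequality with constant $1/(\beta(j-i))$. It therefore has exponential tails on the scale $(j-i)^{-1/2}$, uniformly in $P$.

Put $Y_k=|W_{k,R}|/2R$, so that $g_k=\gamma_0Y_k$. Let $m,r\to\infty$ with $N^{13}\le\log m$. Lemmas 4 and 6 and (19) give $\mathbb E\gamma_0\to1$, and (7) gives $\mathbb E\gamma_0^2\le C$. Together with (20), this shows that

$$Y_k/\Delta_k\to1\quad\text{in }L^2,\ \text{ uniformly for }m\le k\le n-m. \tag{21}$$

**Lemma 8.** *Let $m,\sigma\to\infty$ with $\sigma/m\to0$, let $m\le k\le n-m$, and let $\bar\Delta$ be the average of $\Delta_j$ over $k\le j<k+\sigma$. Then*
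$$\max_{k\le j<k+\sigma}\Delta_j\le(1+o(1))\bar\Delta,\qquad\text{and hence}\qquad\sum_{k\le j<k+\sigma}|\Delta_j-\bar\Delta|=o(\sigma\bar\Delta).$$

*Proof.* We first show that, for each real $u$,

$$\frac{\mathbb E(x_{k+\lfloor u\sigma\rfloor}-x_k)}{\sigma\bar\Delta}\to u. \tag{22}$$

For this step take $N=4K\sigma$, with $K$ a fixed integer. By (20), along a subsequence the measure $N^{-1}\sum_{|i|<N}\delta_{t_i}$ has a deterministic limit in probability. Then $G/N\to G_\infty$ and $\Sigma/N\to\Sigma_\infty$.

Fix $z$. If $\Sigma_\infty\ne0$, multiply the field in (10) by a nonnegative Lipschitz cutoff in $|\Sigma|/N$ that vanishes near zero and equals one at $|\Sigma_\infty|$. Apply (4) on $\mathcal O$. The divergence is $O(N)$, and the force term is $o(N^2)$ by (8). Dividing by $N^2$ and using $|\Sigma_\infty-G_\infty'|\le C$, we obtain
$$(\operatorname{Im}G_\infty)^{1/2}\,|G_\infty'|\le C\eta^{-1/2}.$$
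This also holds when $\Sigma_\infty=0$, since $\operatorname{Im}G_\infty\le2/\eta$.

It follows that $(\operatorname{Im}G_\infty)^{3/2}$ is Hölder continuous of order $1/2$ up to the real axis. So on $|t|<1-c_0/2$ the limit measure has a density $\varrho$ with $|\varrho(t)^{3/2}-\varrho(t')^{3/2}|\le C|t-t'|^{1/2}$.

By (7) and (9), the limit $T(u)$ of $t_{\lfloor uN\rfloor}$ is $C$-Lipschitz for $|u|\le1/4$, and $|T(u)|\le1-c_0$ there. Thus $\varrho(T(0))\ge c$ and
$$T(u)-T(0)=\frac u{\varrho(T(0))}\big(1+O(|u|^{1/2})\big).$$
The constants do not depend on $K$. Letting $K\to\infty$ proves (22). The convergence is locally uniform in $u$, by monotonicity.

By (22), the average $\bar\Delta$ changes only by a factor $1+o(1)$ when $k$ moves by at most $\sigma$. It therefore suffices to prove $\Delta_k\le(1+o(1))\bar\Delta$.

Choose $\ell$ in (5) with $\sigma\ll\ell\ll m$. Let $r\to\infty$ so slowly that (21) holds and $R\le\sigma$. Lemma 2 with $\theta=1$, together with (20), gives $\mathbb E\rho_a\le C/\Delta_k$. By (4), $\mathbb E\mathcal V[\phi^s]$ is nondecreasing in $s$. The monotonicity in Lemma 1 then gives

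$$\mathbb EQ_\sigma\le\mathbb EQ_R+\frac C{R\Delta_k}. \tag{23}$$

For equally spaced levels with spacing $\Delta$ and $1\ll s\ll\ell$, the expression (5) is a Riemann sum for
$$\frac8\Delta\int_0^1\!\!\int_1^\infty\frac{db\,da}{b^2-a^2}=\frac{\pi^2}\Delta.$$
By (20), (22) and Fatou's lemma, $\mathbb EQ_\sigma\ge(1-o(1))\pi^2/\bar\Delta$.

For $\mathbb EQ_R$ we also need domination. By (21) and (22), $\Delta_j\sim\Delta_k$ whenever $j-k=O(R)$. We claim that $\mathbb E(y_b-y_a)\ge c(b-a)\Delta_k$ for $0<a<R<b<\ell$. For $b\le2R$ this is now clear. For larger $b$, (22) at scale $b$ and Jensen's inequality give
$$\mathbb E(y_b-y_a)\ge c\,\mathbb E(y_b-y_{-b})\ge\frac{cb}{\mathbb E\rho_b}\ge cb\Delta_k.$$
Negative $b$ is symmetric.

In each term of the second sum in $Q_R$, one of the two denominators spans at least $R$ gaps. So (20) and Hölder's inequality bound the mean of every term of $Q_R$ by $C$ times its value for equal spacing $\Delta_k$. Dominated convergence gives $\mathbb EQ_R\sim\pi^2/\Delta_k$. Now (23) completes the proof. ∎

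*Proof of Theorem 2.* Fix a small $\varepsilon>0$. Let $\Lambda=[k_-,k_+]$ be the set of labels $k$ with $\mathbb P(\kappa<k)\ge\varepsilon$ and $\mathbb P(\kappa>k)\ge\varepsilon$. Its distance from the edges tends to infinity. By (19), $\mathbb P(\kappa\in\Lambda)\ge1-2\varepsilon-o(1)$, and its cardinality $\sigma$ tends to infinity.

For $k\in\Lambda$, give the pair $(x,y)$ the density (1) multiplied by $\Delta_k^{-1}\mathbf 1\{x_k\le y<x_{k+1}\}$. This defines a log-concave probability law $\tilde{\mathbb P}$. The density of $y$ at $E$ is $\mathbb P(\kappa=k)/\Delta_k$. Conditioning on $y=E$ is the same as conditioning (1) on $\kappa=k$.

Put $L_+=\mathbb E(x_{k_++1}-x_{k+1})$ and $L_-=\mathbb E(x_k-x_{k_-})$. Each of the events $\{x_{k_++1}\le E\}$ and $\{x_{k_-}>E\}$ has probability at least $\varepsilon$. Applying the small-ball bound to these two differences and to $g_k$, we obtain

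$$\tilde{\mathbb P}(y\le E-c\varepsilon L_+)\ge c\varepsilon^2,\qquad\tilde{\mathbb P}(y\ge E+c\varepsilon L_-)\ge c\varepsilon^2. \tag{24}$$

Let $r\to\infty$ slowly, and put $Z_k=Y_k/\Delta_k-1$. By (21) and Cauchy–Schwarz, $\tilde{\mathbb E}|Z_k|\to0$ uniformly in $k\in\Lambda$. Let $\hat y$ be $y$ normalized to mean zero and variance one. Write $Z_k=a_0+a_1\hat y+a_2z$ with $(\hat y,z)$ isotropic. The three coefficients tend to zero, by comparability of the $L^1$ and $L^2$ norms.

By (24), the density of $\hat y$ at the point corresponding to $E$ is at least $c\varepsilon^2$. The exponential bound on planar densities then gives
$$\mathbb E\big[|Z_k|\,\big|\,\kappa=k\big]\to0\quad\text{uniformly in }k\in\Lambda.$$
Since $\varepsilon$ is arbitrary, $Y_\kappa/\Delta_\kappa\to1$ in probability.

Now apply Theorem 1 with $q=R+1$, with $r$ growing slowly enough. The vector $((x_{\kappa+j}-E)/Y_\kappa)_{|j|\le R}$ has asymptotically the law of the corresponding vector for $\mathrm{Sine}_\beta$. In that process the normalizing factor tends to one [20]. This proves (i).

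Under the hypothesis of (ii), $\Lambda$ lies within $o(m_n)$ of $k_n$, so Lemma 8 applies to it. By (24), the standard deviation of $y$ is at least $c_\varepsilon(L_++L_-)\ge c_\varepsilon\sigma\bar\Delta/2$. The upper bound on log-concave densities gives $\mathbb P(\kappa=k)\le C_\varepsilon/\sigma$ for $k\in\Lambda$. Lemma 8 now yields
$$\mathbb E\big[|\Delta_\kappa/\bar\Delta-1|;\ \kappa\in\Lambda\big]\to0.$$
Since $\varepsilon$ is arbitrary, the ratio of $\Delta_\kappa$ to its median tends to one in probability. ∎

To summarize, the local law found in [2] for strongly confining potentials holds at every fixed bulk energy, after local unfolding, for every Schur-concave density and every $\beta>0$. The mechanism is the monotonicity of the confining force, which Lemma 1 converts into constancy on the scale of the level spacing. For log-concave densities, the law of large numbers for the counting function also makes that scale deterministic. We have proved convergence in law, not convergence of correlation functions, and we do not expect the rate in (3) to be optimal. We make no claim about the global smoothed correlations of [2,3], which can change once the single-trace form is dropped.

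---

[1] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[2] V. Freilikher, E. Kanzieper and I. Yurkevich, *Theory of random matrices with strong level confinement*, arXiv:cond-mat/9510002.

[3] E. Brézin and A. Zee, Nucl. Phys. B **402**, 613 (1993).

[4] L. Pastur and M. Shcherbina, J. Stat. Phys. **86**, 109 (1997); P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Comm. Pure Appl. Math. **52**, 1335 (1999); E. Levin and D. S. Lubinsky, Constr. Approx. **29**, 247 (2009).

[5] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).

[6] P. Bourgade, L. Erdős and H.-T. Yau, Duke Math. J. **163**, 1127 (2014).

[7] L. Erdős and H.-T. Yau, J. Eur. Math. Soc. **17**, 1927 (2015).

[8] M. Shcherbina, J. Math. Phys. **55**, 043504 (2014); F. Bekerman, A. Figalli and A. Guionnet, Comm. Math. Phys. **338**, 589 (2015); B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. **346**, 1137 (2019).

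[9] P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617; for all $\beta>0$, see arXiv:2612.46321.

[10] T. Assiotis, *Uniqueness for DLR equations of* $\mathrm{Sine}_\beta$, arXiv:2609.06832.

[11] S. Chabredier and T. Leblé, *DLR variational principle for the one-dimensional log-gas and another proof of existence of* $\mathrm{Sine}_\beta$, arXiv:2611.19271.

[12] F. Götze and M. Gordin, Comm. Math. Phys. **281**, 203 (2008); F. Götze and M. Venker, Ann. Probab. **42**, 2207 (2014); A. Figalli and A. Guionnet, Acta Math. **217**, 81 (2016).

[13] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer, 2011).

[14] T. Claeys, I. Krasovsky and O. Minakov, Comm. Math. Phys. **402**, 833 (2023).

[15] P. Bourgade, K. Mody and M. Pain, Comm. Math. Phys. **390**, 1017 (2022).

[16] M. Erbar, M. Huesmann and T. Leblé, Comm. Pure Appl. Math. **74**, 615 (2021).

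[17] K.-O. Widman, Manuscripta Math. **5**, 299 (1971).

[18] J. Fröhlich and C.-E. Pfister, Comm. Math. Phys. **81**, 277 (1981).

[19] S. G. G. Johnston, *Log-concavity and concentration bounds for $\beta$-ensemble gaps*, arXiv:2601.04869.

[20] E. Kritchevski, B. Valkó and B. Virág, Comm. Math. Phys. **314**, 775 (2012).

[21] C. Villani, *Topics in Optimal Transportation* (American Mathematical Society, 2003).

[22] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[23] L. Lovász and S. Vempala, Random Structures Algorithms **30**, 307 (2007); S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies* (American Mathematical Society, 2014).
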